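\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\RR{{\mathbb R}}
\def\dd{{\mathrm d}}
\def\LL{{\mathscr L}}
\def\cA{{\mathcal A}}
\def\cJ{{\mathcal J}}
\def\cK{{\mathcal K}}
\def\cN{{\mathcal N}}
\def\cT{{\mathcal T}}
\def\cV{{\mathcal V}}
\def\Av{{\mathrm M}}
\def\bal{\bar{\alpha}}
\def\Dt{\Delta t}
\def\oDt{\overline{\Delta t}}

\title{\textbf{Sharp order barriers for explicit and drift-implicit stochastic Runge-Kutta methods: inheriting the quadratic Lyapunov functions of the Euler-Maruyama method}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
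For a globally Lipschitz It\^o equation, Huang's cyber-physical Lyapunov inequality gives a stepsize bound under which a quadratic Lyapunov function decreases in the mean along the Euler-Maruyama method. This paper determines how far that result extends to stochastic Runge-Kutta methods that are explicit in the diffusion. The drift may be treated implicitly, and the coefficients may be any random variables with finite moments whose law does not depend on the equation or the stepsize. Suppose that, at some fixed multiple of Huang's bound and in every dimension, one step never increases such a Lyapunov function in the mean. We prove that the strong order is then at most $3/2$ and the weak order at most $2$ if there are two or more Brownian motions. For one Brownian motion the barriers are $2$ and $3$. We construct explicit methods that attain all four barriers. We also give a simple explicit scheme of strong order $1$ and weak order $2$ that keeps the full stepsize bound of the Euler-Maruyama method.
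\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic differential equations (SDEs) describe dynamical systems that are subject to noise. They can rarely be solved in closed form, so their behaviour is usually inferred from the output of a numerical method. In the terminology of Huang \cite{huang}, the SDE is the physical system, the method is its cyber counterpart, and the two form a cyber-physical system (CPS). Conclusions about long-time behaviour can be trusted only at stepsizes for which the method reproduces the stability of the SDE.

Under a global Lipschitz condition and a finite-time convergence condition, moment exponential stability is reproduced for all sufficiently small stepsizes \cite{hms2003,mao2015}. The thresholds obtained in this way depend heavily on the Lipschitz and growth constants. For the Euler-Maruyama method, Huang \cite[Theorem 4]{huang} gave a threshold in which neither constant appears. Let $f$ be the drift and $\LL$ the generator. If a positive definite quadratic form $V$ satisfies
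\begin{equation}\label{cps}
 \LL V(x)+\oDt\,V(f(x))\le-\bal V(x)\qquad\forall\,x\in\RR^n,
\end{equation}
with $\bal,\oDt>0$ and $\bal\,\oDt<1$, then the method and its CPS are mean-square exponentially stable for every $\Dt\in(0,\oDt\,]$. We call (\ref{cps}) the CPS Lyapunov inequality, after its linear version in \cite[Theorem 6]{huang}. It says exactly that an Euler-Maruyama step of size $\oDt$ multiplies $V$, in the mean, by at most $1-\bal\,\oDt$.

The Euler-Maruyama method has strong order $1/2$ and weak order $1$, and \cite[Section 7]{huang} proposes extending the theory to other explicit and implicit methods. The criterion behind Huang's result \cite[Theorem 3]{huang} uses the same function $V$ for both subsystems. When the physical state is zero, its impulse condition requires one numerical step to decrease $V$ in the mean. An extension along these lines therefore raises two problems:
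\begin{itemize}
\item[(I)] to bound the order of any method that inherits every $V$ satisfying (\ref{cps}) at the stepsize $c\,\oDt$, where $c>0$ depends on the method only;
\item[(II)] to construct methods that have this property and the largest possible order.
\end{itemize}

For ordinary differential equations, such questions belong to the theory of circle contractivity of Dahlquist and Jeltsch \cite{dj1979} and, for general norms, to that of strong stability preservation \cite{kraaijevanger1991,shu1988}. There the weights of an irreducible method must be positive, which limits explicit Runge-Kutta methods to order four. For SDEs, methods of higher order have been analysed on linear test equations \cite{buckwar2011,dr2009}. Nonlinear mean-square results are available for particular families, such as the double implicit Milstein scheme \cite{hmsz2013} and stochastic perturbations of algebraically stable Runge-Kutta methods \cite{dambrosio2021}. Woodfield \cite{woodfield2024} transferred nonlinear stability from the Euler-Maruyama map to stochastic Runge-Kutta methods, in a pathwise sense, with bounded increments and at strong order $1/2$. The classical order barriers for SDEs \cite{clark1980,rumelin1982} are of a different kind, since they come from restricting the random variables that a method may use. We know of no earlier answer to (I) or (II).

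This paper solves both problems for stochastic Runge-Kutta methods that are explicit in the diffusion, under Assumption \ref{as:method} below. With $m$ Brownian motions, and with order defined by the usual rooted tree conditions, the largest possible orders are as follows.
\begin{center}
\begin{tabular}{c|cc}
 & strong order & weak order\\ \hline
$m=1$ & $2$ & $3$\\
$m\ge2$ & $3/2$ & $2$
\end{tabular}
\end{center}
The upper bounds (Theorem \ref{th:barrier}) hold for any number of stages, any implicit treatment of the drift and any $c>0$, even if the method may use all iterated It\^o integrals and additional randomness. They are attained by explicit methods (Theorem \ref{th:sharp}). Moreover, strong order $1$ and weak order $2$ can be had with $c=1$ and $2m+1$ stages (Theorem \ref{th:scheme}). Like their deterministic counterparts, the barriers concern the inheritance of a given Lyapunov function. They do not assert that a method of higher order is unstable in the long run.

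\section{A general class of stochastic Runge-Kutta methods}\label{sec:class}

We write $|\cdot|$ for the Euclidean norm of a vector or an array. Let $B_1,\dots,B_m$, $m\ge1$, be independent scalar Brownian motions. The indices $r,r'$ range over $1,\dots,m$ and the index $l$ over $0,\dots,m$. The physical system is the It\^o equation
\begin{equation}\label{sde}
 \dd x(t)=f(x(t))\,\dd t+\sum_r g_r(x(t))\,\dd B_r(t)
\end{equation}
in $\RR^n$. For $V(x)=x^TPx$ with $P$ symmetric, its generator gives $\LL V(x)=2x^TPf(x)+\sum_rV(g_r(x))$. The following is the hypothesis of \cite[Theorem 4]{huang}.

\begin{assumption}\label{as:sde}
The functions $f,g_r$ are globally Lipschitz and vanish at the origin. Inequality (\ref{cps}) holds with $V(x)=x^TPx$, where $P$ is positive definite, $\bal,\oDt>0$ and $\bal\,\oDt<1$.
\end{assumption}

The cyber system is the $s$-stage method
\begin{subequations}\label{srk}
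\begin{align}
 Y_i&=X_k+\Dt\sum_{j=1}^sZ^0_{ij}f(Y_j)+\sqrt{\Dt}\sum_r\sum_{j=1}^sZ^r_{ij}g_r(Y_j),\qquad 1\le i\le s,\label{stages}\\
 X_{k+1}&=X_k+\Dt\sum_{i=1}^sz^0_if(Y_i)+\sqrt{\Dt}\sum_r\sum_{i=1}^sz^r_ig_r(Y_i).
\end{align}
\end{subequations}
Let $\xi=(Z^l_{ij},z^l_i)$ be the array of its coefficients. For $0\le t\le1$, let $W_r(t)=(B_r((k+t)\Dt)-B_r(k\Dt))/\sqrt{\Dt}$ be the rescaled Brownian path on the step, and put $W_0(t)=t$.

\begin{assumption}\label{as:method}
The array $\xi$ is random, with finite moments of all orders. The pairs $(W,\xi)$ of different steps are independent. Their common law depends neither on $\Dt$ nor on $n$, $f$, $g_r$ or the initial value.
\end{assumption}

We impose Assumption \ref{as:method} throughout. The method is \emph{explicit in the diffusion} if $Z^1,\dots,Z^m$ are strictly lower triangular, with no restriction on $Z^0$. It is \emph{explicit} if $Z^0$ is strictly lower triangular as well. Methods with separate stages for the drift and the diffusion, such as those in \cite{dr2009,rossler2010}, take the form (\ref{srk}) when all their stages are put in one list.

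\begin{definition}\label{def:lp}
Method (\ref{srk}) is Lyapunov-preserving at the ratio $c>0$ if the following holds for every $n$, every system (\ref{sde}) and $V,\bal,\oDt$ satisfying Assumption \ref{as:sde}, and every $X_0\in\RR^n$. With $\Dt=c\,\oDt$, equations (\ref{stages}) have a measurable solution for which $\EE V(X_1)\le V(X_0)$.
\end{definition}

The Euler-Maruyama method is Lyapunov-preserving at every ratio $c\le1$.

We next recall the order conditions in a form suited to our proofs. A \emph{forest} is a finite commutative product of trees, the empty product being $1$. A \emph{tree} is a symbol $[\omega]_l$, obtained by joining a forest $\omega$ to a new root of colour $l$. We write $w_l=[1]_l$. The degree is additive over products, and
\[
 \deg[\omega]_0=\deg\omega+2,\qquad \deg[\omega]_r=\deg\omega+1.
\]
It is twice the usual order. Let $\cT$ be the set of trees and $\cA$ the algebra of real polynomials whose variables are the trees. The forests form a basis of $\cA$, and we extend $[\,\cdot\,]_l$ linearly. Let $\cA_j$ be the span of the forests of degree at most $j$. We regard polynomials as functions on $\RR^{\cT}$, and algebra homomorphisms $\cA\to\RR$ as points of $\RR^\cT$.

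The elementary weights of the exact solution, the stages and the numerical solution are the random homomorphisms $\varphi_t$, $\Psi_i$ and $\Phi$ defined recursively by
\[
 \varphi_t([\omega]_l)=\int_0^t\varphi_u(\omega)\,\dd W_l(u),\qquad
 \Psi_i([\omega]_l)=\sum_jZ^l_{ij}\Psi_j(\omega),\qquad
 \Phi([\omega]_l)=\sum_iz^l_i\Psi_i(\omega).
\]

\begin{definition}\label{def:order}
Let $N$ and $p$ be positive integers. The method has strong order (at least) $N/2$ if $\Phi(\tau)=\varphi_1(\tau)$ almost surely for all trees of degree at most $N$, and $\EE\Phi(\tau)=\EE\varphi_1(\tau)$ for all trees of degree $N+1$. It has weak order (at least) $p$ if $\EE\Phi(\omega)=\EE\varphi_1(\omega)$ for all $\omega\in\cA_{2p+1}$.
\end{definition}

These are the standard conditions for mean-square and weak order on sufficiently regular equations, see \cite{burrage2000} and \cite[(22)--(24)]{dk2011}.

Define a finite signed measure $\mu$ on $\RR^\cT$ and a linear functional $\nu$ on $\cA$ by
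\[
 \mu(S)=\sum_i\EE\big[z^0_i\,\mathbf 1_S(\Psi_i)\big],\qquad
 \nu(\omega)=\EE\int_0^1\varphi_t(\omega)\,\dd t .
\]
Polynomials are $|\mu|$-integrable, and we write $\mu(\omega)=\int\omega\,\dd\mu$. Thus $\mu(\omega)=\EE\Phi([\omega]_0)$ and $\nu(\omega)=\EE\varphi_1([\omega]_0)$. Put $D=\mu-\nu$ on $\cA$. The It\^o isometry and the martingale property give, for $\omega,\sigma\in\cA$,
\begin{equation}\label{ito}
 \EE\big[\varphi_1([\omega]_r)\varphi_1([\sigma]_{r'})\big]=\delta_{rr'}\,\nu(\omega\sigma),\qquad
 \EE\big[\varphi_1([\sigma]_0)\varphi_1([\omega]_r)\big]=\nu(\sigma[\omega]_r).
\end{equation}

\section{Lyapunov theory for the general class of methods}\label{sec:theory}

This section gives a necessary condition and a sufficient condition for a method to be Lyapunov-preserving. The stages may be random, with overlapping laws, so one cannot prescribe $f$ and $g_r$ separately at each stage as in the deterministic theory. We instead enlarge a test equation by one large coordinate, which absorbs the growth of $V$ in the others.

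\begin{theorem}\label{th:necessary}
Let method (\ref{srk}) be Lyapunov-preserving at the ratio $c$, and put $H=1/c$. Then $\mu$ is a nonnegative measure. Moreover, for all $a,b_1,\dots,b_m\in\cA$,
\begin{equation}\label{dynkin}
 \EE\,\Phi(v)^2\le\mu\Big(2va+\sum_rb_r^2+Ha^2\Big),\qquad\text{where } v=[a]_0+\sum_r[b_r]_r .
\end{equation}
\end{theorem}

\begin{proof}
Take $\Dt=1$ and $\oDt=H$. Call (\ref{sde}) a \emph{cascade} if its coefficients are smooth, have polynomial growth, and their $j$th components depend only on $x_1,\dots,x_{j-1}$. A cascade need not satisfy Assumption \ref{as:sde}. Its stage equations with $X_0=0$ have a unique solution $Y_i^*$, found one component at a time. These stages and the output $X_1^*$ are bounded by a polynomial in $|\xi|$. We claim that, for every cascade and every positive semidefinite quadratic form $q$,
\begin{equation}\label{cascade}
 \EE q(X_1^*)\le\sum_i\EE\big[z_i^0\psi(Y_i^*)\big],\qquad \psi:=\LL q+Hq(f).
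\end{equation}
We prove the claim in three steps and deduce the theorem in a fourth.

{\it Step 1: reductions.} Both sides of (\ref{cascade}) are linear in $q$, so we may assume that $q$ is positive definite. Replace each scalar coefficient $u$ of the cascade by $K\tanh(u/K)$. The new cascades have bounded coefficients, which converge locally uniformly as $K\to\infty$ and obey the original polynomial bounds. By dominated convergence, we may therefore assume that $f$ and $g_r$ are bounded. Then $|\psi(x)|\le C(1+|x|)$. Below, constants $C$ do not depend on $\rho$ or $\xi$.

{\it Step 2: a system that satisfies Assumption \ref{as:sde}.} For large $\rho$, put $R=\rho^3$ and $\alpha=R^{-3}$. Let $\theta:\RR^n\times\RR\to[0,1]$ be smooth, equal to $1$ on the ball of radius $\rho$ about $(0,R)$, and zero outside the ball of radius $2\rho$. Define
\[
 \hat f(x,y)=\Big(\theta^2f(x)-\alpha x,\ -\theta^2\frac{\psi(x)}{2y}-\alpha y\Big),\qquad
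 \hat g_r(x,y)=(\theta g_r(x),0),\qquad V(x,y)=q(x)+y^2,
\]
where terms containing $\theta$ are zero off its support. These coefficients are smooth, globally Lipschitz and zero at the origin. Their generator satisfies $\hat\LL V=-H\theta^2q(f)-2\alpha V$. On the support of $\theta$ we have $y\ge R/2$ and $|x|+|\psi(x)|\le C\rho$. Hence
\[
 V(\hat f)\le\theta^4q(f)+\alpha^2V+C\theta^2\big(\rho^2R^{-2}+\alpha\rho\big),
\]
and so
\[
 \hat\LL V+HV(\hat f)\le-(2\alpha-H\alpha^2)V+C\theta^2\rho^{-4}.
\]
On that support we also have $\alpha V\ge\rho^{-3}/4$. For large $\rho$, the right-hand side is thus at most $-\alpha V$ everywhere, and Assumption \ref{as:sde} holds with $\bal=\alpha$.

{\it Step 3: the limit $\rho\to\infty$.} Apply one step from $(0,R)$, with the solution provided by Definition \ref{def:lp}. Denote the stages by $(Y_i,y_i)$ and the output by $(\hat X,R+\eta)$. Then
\begin{equation}\label{onestep}
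 \EE\big[q(\hat X)+2R\eta+\eta^2\big]\le0 .
\end{equation}
Consider the event $\Omega_\rho=\{|\xi|\le\sqrt\rho\}$. On it, $I+\alpha Z^0$ has an inverse of operator norm at most $2$. Moving the linear terms of (\ref{stages}) to the left gives
\[
 |Y_i|\le C|\xi|,\qquad |y_i-R|\le C|\xi|(\alpha R+\rho/R)\le C\rho^{-3/2}.
\]
For large $\rho$, it follows that $\theta=1$ at every stage. So the $Y_i$ solve the stage equations for the coefficients $f(x)-\alpha x$ and $g_r(x)$. By induction over the components, $Y_i\to Y_i^*$ and $\hat X\to X_1^*$ almost surely. Furthermore, on $\Omega_\rho$,
\[
 2R\eta=-\sum_iz_i^0\Big(\frac R{y_i}\psi(Y_i)+2\alpha Ry_i\Big),
\]
which tends to $-\sum_iz_i^0\psi(Y_i^*)$. On $\Omega_\rho$, both $|\hat X|$ and $R|\eta|$ are at most $C(1+|\xi|)^2$. By dominated convergence, the contribution of $\Omega_\rho$ to (\ref{onestep}) tends to the left side of (\ref{cascade}) minus its right side. Off $\Omega_\rho$ the integrand is at least $-R^2$, and $R^2\,\PP(|\xi|>\sqrt\rho)\to0$ by Assumption \ref{as:method}. This proves (\ref{cascade}).

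{\it Step 4: the cascade of trees.} Take one coordinate $x_\tau$ for each tree up to a given degree, ordered by degree, and one last coordinate $x_*$. Consider the cascade
\[
 \dd x_{[\omega]_0}=\omega(x)\,\dd t,\qquad \dd x_{[\omega]_r}=\omega(x)\,\dd B_r,\qquad
 \dd x_*=a(x)\,\dd t+\sum_rb_r(x)\,\dd B_r ,
\]
and let $q=x_*^2$. The $\tau$-coordinate of $Y_i^*$ is $\Psi_i(\tau)$. For polynomials $a,b_r$, the last coordinates of $Y_i^*$ and $X_1^*$ are $\Psi_i(v)$ and $\Phi(v)$, so (\ref{cascade}) becomes (\ref{dynkin}).

Finally, take for $b_1$ any bounded smooth function $\chi$ of the $x_\tau$, and set $a$ and the other $b_r$ to zero. Then (\ref{cascade}) gives $\int\chi^2\,\dd\mu\ge0$. All finite-dimensional marginals of $\mu$ are therefore nonnegative, and so is $\mu$.
\end{proof}

For the sufficient condition, consider an explicit method with deterministic matrices $Z^l$ and with
\begin{equation}\label{means}
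 \mu_i:=\EE z_i^0>0,\qquad \EE z_i^r=0 .
\end{equation}
Give $\RR^s$ the inner product $\langle u,u'\rangle=\sum_i\mu_iu_iu_i'$, give $(\RR^s)^m$ the product inner product, and denote both norms by $\|\cdot\|$. For $u\in\RR^s$ and $v=(v_1,\dots,v_m)\in(\RR^s)^m$, put
\begin{equation}\label{ops}
 U_0u=\sum_iz_i^0u_i,\qquad Uv=\sum_{r,i}z_i^rv_{r,i},\qquad Zv=\sum_rZ^rv_r .
\end{equation}

\begin{theorem}\label{th:sufficient}
Let an explicit method with deterministic $Z^l$ satisfy (\ref{means}). Suppose that the quadratic form $\|v\|^2-\EE(Uv)^2$ is nonnegative, with null space $\cK$, and that
\begin{equation}\label{cross}
 \EE[U_0u\cdot Uv]=\langle u,Zv\rangle\qquad\forall\,u\in\RR^s,\ v\in\cK .
\end{equation}
Then there is $c>0$, depending only on the method, such that Assumption \ref{as:sde} implies
\begin{equation}\label{decay}
 \EE\big[V(X_{k+1})\,\big|\,X_k\big]\le(1-\mu_1\bal\Dt)\,V(X_k)\qquad\forall\,\Dt\in(0,c\,\oDt\,].
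\end{equation}
\end{theorem}

\begin{proof}
Let $v^\perp$ be the component of $v$ orthogonal to $\cK$. By the hypotheses, there are $C,\varepsilon,c>0$ such that
\[
 \EE(U_0u+Uv)^2-2\langle u,Z^0u+Zv\rangle-\|v\|^2
 \le C\|u\|^2+C\|u\|\,\|v^\perp\|-\varepsilon\|v^\perp\|^2\le c^{-1}\|u\|^2 .
\]
The method commutes with linear changes of variables, so assume $P=I$. Given $X_k=x$, the stages are deterministic. Apply the inequality to each coordinate of $u_i=\Dt f(Y_i)$ and $v_{r,i}=\sqrt{\Dt}\,g_r(Y_i)$. Since $x=Y_i-(Z^0u+Zv)_i$, we obtain
\begin{align*}
 \EE|X_{k+1}|^2-|x|^2&=2\sum_i\mu_i\,x^Tu_i+\EE|U_0u+Uv|^2\\
 &\le\Dt\sum_i\mu_i\Big(\LL V(Y_i)+\frac{\Dt}{c}V(f(Y_i))\Big)\le-\bal\Dt\sum_i\mu_iV(Y_i).
\end{align*}
As $Y_1=x$, this gives (\ref{decay}).
\end{proof}

\begin{remark}\label{rem:cps}
Iteration of (\ref{decay}) gives mean-square exponential stability of the method. Let $X(t)=X_k$ on $[k\Dt,(k+1)\Dt)$. Since (\ref{cps}) also gives $\EE V(x(t))\le e^{-\bal t}V(x(0))$, the state $(x(t),x(t)-X(t))$ of the CPS in \cite{huang} is mean-square exponentially stable too.
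\end{remark}

\section{The order barriers}\label{sec:barrier}

We now address problem (I). The deterministic barrier is proved by summing the square of a stage defect against positive weights \cite{dj1979,kraaijevanger1991}. We use that idea with defects that come from It\^o's product rule. Two further arguments are needed. The strong order conditions alone do not make the squared defects vanish, and random stages cannot be discarded by the usual reducibility theory.

\begin{theorem}\label{th:barrier}
Let method (\ref{srk}) be explicit in the diffusion and Lyapunov-preserving at some ratio $c>0$.
\begin{itemize}
\item[(a)] If $m\ge2$, its strong order is at most $3/2$ and its weak order is at most $2$.
\item[(b)] If $m=1$, its strong order is at most $2$ and its weak order is at most $3$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that the method has strong order $2$ or weak order $3$ when $m\ge2$, or strong order $5/2$ or weak order $4$ when $m=1$. In each case, the condition for the tree $[w_1^2]_0$ gives
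\begin{equation}\label{half}
 \mu(w_1^2)=\nu(w_1^2)=1/2 .
\end{equation}
By Theorem \ref{th:necessary}, $\mu$ is nonnegative. Hence
\[
 \cN=\{\omega\in\cA:\mu(\omega^2)=0\}
\]
is the ideal of polynomials that vanish $\mu$-almost everywhere. We contradict (\ref{half}) in four steps.

{\it Step 1: if $\omega\in\cN$, then $[\omega]_r\in\cN$.} Put $\sigma=[\omega]_r$. In (\ref{dynkin}), take $a=\sigma$ and $b_r=\lambda\omega$, with the other $b_{r'}$ zero. This gives
\[
 0\le\mu\big(2[\sigma]_0\,\sigma+H\sigma^2\big)+2\lambda\,\mu(\sigma^2)\qquad\forall\,\lambda\in\RR,
\]
so $\mu(\sigma^2)=0$.

{\it Step 2: the defects belong to $\cN$.} Define
\begin{align*}
 d_1&=w_1w_2-[w_1]_2-[w_2]_1,\qquad d_2=w_1^2-w_2^2-2[w_1]_1+2[w_2]_2&&\text{if }m\ge2,\\
 d_3&=w_1^3-3w_1[w_1]_1+3[[w_1]_1]_1&&\text{if }m=1 .
\end{align*}
It\^o's product rule gives $\varphi_t(d_1)=\varphi_t(d_2)=0$. The formulas $\varphi_t([w_1]_1)=(W_1^2-t)/2$ and $\varphi_t([[w_1]_1]_1)=(W_1^3-3tW_1)/6$ give $\varphi_t(d_3)=0$. Thus $\nu(d^2)=0$ for each defect $d$, and it suffices to show that $D(d^2)=0$.

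In the weak cases this is an order condition, since $[d^2]_0$ has degree $6$ when $m\ge2$ and degree $8$ when $m=1$.

In the strong cases, let $N=4$ when $m\ge2$ and $N=5$ when $m=1$. Take $\omega\in\cA_{N-1}$ and $\sigma\in\cA_{N-2}$. Use (\ref{dynkin}) with $a=\sigma$, $b_r=\lambda\omega$ and the other $b_{r'}$ zero. Then $\Phi(v)=\varphi_1(v)$, and (\ref{ito}) yields
\begin{equation}\label{quadratic}
 C_\sigma+2\lambda\,D(\sigma[\omega]_r)+\lambda^2D(\omega^2)\ge0\qquad\forall\,\lambda\in\RR,
\end{equation}
where $C_\sigma$ does not depend on $\lambda$. Hence $\omega\mapsto D(\omega^2)$ is a nonnegative quadratic form on $\cA_{N-1}$. Its null space $\cJ$ contains $1$ and obeys two rules.
\begin{itemize}
\item[(R1)] If $\omega\in\cJ$ and $\omega\sigma^2\in\cA_{N-1}$, then $\omega\sigma\in\cJ$. Indeed, $D((\omega\sigma)^2)=D(\omega\cdot\omega\sigma^2)=0$ by the Cauchy-Schwarz inequality for this form.
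\item[(R2)] If $\omega\in\cJ$ and $[\omega]_r\in\cA_{N-2}$, then $[\omega]_r\in\cJ$. Indeed, the coefficient of $\lambda$ in (\ref{quadratic}) must vanish, and we may take $\sigma=[\omega]_r$.
\end{itemize}
Rule (R1) is a familiar property of positive semidefinite moment matrices, cf.\ \cite{curto1996}.

For $N=4$, rule (R1) gives $w_r\in\cJ$ and then $w_rw_{r'}\in\cJ$, while (R2) gives $[w_r]_{r'}\in\cJ$. So $d_1,d_2\in\cJ$. For $N=5$, rule (R1) gives $w_1,w_1^2,w_1^3\in\cJ$. Then (R2) gives $[w_1]_1,[[w_1]_1]_1\in\cJ$, and (R1) gives $w_1[w_1]_1\in\cJ$. So $d_3\in\cJ$.

{\it Step 3: stages that annihilate $\cN$ also annihilate $w_1$.} Fix a realization of $\xi$. Call stage $i$ \emph{good} if $\Psi_i$ vanishes on $\cN$, and \emph{bad} otherwise. For each bad $j$, choose $\iota_j\in\cN$ with $\Psi_j(\iota_j)=1$. The polynomial
\[
 \iota=1-\prod_{j\ \mathrm{bad}}(1-\iota_j)
\]
belongs to $\cN$. It equals $1$ at the bad stages and $0$ at the good ones. By Step 1, $[\iota\omega]_r\in\cN$ for every $\omega\in\cA$. At a good stage $i$, this means that $\sum_{j\ \mathrm{bad}}Z^r_{ij}\Psi_j(\omega)=0$. Since $Z^r$ is strictly lower triangular,
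\begin{equation}\label{good}
 \Psi_i([\omega]_r)=\sum_{j<i,\ j\ \mathrm{good}}Z^r_{ij}\Psi_j(\omega)\qquad\text{for good }i\text{ and all }\omega\in\cA .
\end{equation}

Suppose that some good stage has $\Psi_i(w_r)\ne0$ for an index $r\le\min(m,2)$, and let $i$ be the first such stage. By (\ref{good}), $\Psi_j([w_r]_{r'})=0$ for all good $j\le i$ and $r,r'\le\min(m,2)$. A second use of (\ref{good}) gives $\Psi_i([[w_1]_1]_1)=0$. By Step 2, $\Psi_i$ vanishes on the defects. When $m\ge2$, this says that
\[
 \Psi_i(w_1)\Psi_i(w_2)=0,\qquad\Psi_i(w_1)^2=\Psi_i(w_2)^2 .
\]
When $m=1$, it says that $\Psi_i(w_1)^3=0$. Both conclusions contradict the choice of $i$. Thus $\Psi_i(w_1)=0$ at every good stage.

{\it Step 4: conclusion.} Let $S\subset\RR^\cT$ be the common zero set of $\cN$. Since $\cN$ has a countable basis, $S$ is measurable and its complement is $\mu$-null. Stage $i$ is good exactly when $\Psi_i\in S$. Therefore
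\[
 \mu(w_1^2)=\int_Sw_1^2\,\dd\mu=\sum_i\EE\big[z_i^0\,\mathbf 1_S(\Psi_i)\Psi_i(w_1)^2\big]=0,
\]
contrary to (\ref{half}).
\end{proof}

\begin{remark}
The proof of Theorem \ref{th:necessary} tests the method only on smooth systems, and time can be rescaled. Hence a method that is explicit in the diffusion and exceeds one of the barriers fails in the following sense. For all $\Dt,\oDt>0$, there are a $C^\infty$ system satisfying Assumption \ref{as:sde} and an initial value such that $\EE V(X_1)>V(X_0)$ for every measurable solution of the stage equations. The system and its dimension may depend on the method and on $\Dt$ and $\oDt$.
\end{remark}

\section{Explicit methods that attain the barriers}\label{sec:sharp}

We turn to problem (II). In this section, either $N=3$ and $m$ is arbitrary, or $N=4$ and $m=1$. We choose deterministic stages and let the Brownian path enter through the output weights only. Write $\Psi(\omega)=(\Psi_1(\omega),\dots,\Psi_s(\omega))$ and $\cV_j=\Psi(\cA_j)\subset\RR^s$. The following lemma is proved in Appendix A.

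\begin{lemma}\label{lem:stages}
There are deterministic strictly lower triangular matrices $Z^0,\dots,Z^m$ and numbers $\mu_i>0$ such that $D=\sum_i\mu_i\Psi_i-\nu$ has the following properties.
\begin{itemize}
\item[(i)] $D=0$ on $\cA_{2N-3}$.
\item[(ii)] $D(\omega^2)\ge0$ for $\omega\in\cA_{N-1}$, and equality implies $\Psi(\omega)\in\cV_{N-2}$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{th:sharp}
For every $m\ge1$ there is an explicit method (\ref{srk}) of strong order $3/2$ and weak order $2$, and for $m=1$ there is one of strong order $2$ and weak order $3$, with the following property. For some $c,\mu_1>0$ depending only on the method, Assumption \ref{as:sde} implies (\ref{decay}). In particular, all four bounds in Theorem \ref{th:barrier} are attained.
\end{theorem}

\begin{proof}
Take $Z^l$ and $\mu_i$ from Lemma \ref{lem:stages}, and write $\mu=\sum_i\mu_i\Psi_i$. We define linear maps $U$ and $U_0$, which determine the weights $z^l_i$ through (\ref{ops}). We then verify stability, strong order $N/2$ and weak order $N-1$.

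{\it Step 1: the diffusion weights.} By (ii), $\nu(\omega^2)\le\|\Psi(\omega)\|^2$ on $\cA_{N-1}$. On that space, $\Psi(\omega)=0$ therefore implies that the process $\varphi_t(\omega)$ vanishes. So we may define
\[
 U\big(\Psi(\omega_1),\dots,\Psi(\omega_m)\big)=\sum_r\varphi_1([\omega_r]_r),\qquad\omega_r\in\cA_{N-1},
\]
and set $U=0$ on the orthogonal complement of $(\cV_{N-1})^m$. Then $\EE Uv=0$. If $v=(\Psi(\omega_r))_r+v'$ with $v'$ in that complement, (\ref{ito}) gives
\[
 \|v\|^2-\EE(Uv)^2=\sum_rD(\omega_r^2)+\|v'\|^2\ge0 .
\]
By (i) and (ii), the null space of this form is $\cK=(\cV_{N-2})^m$. Consequently,
\begin{equation}\label{isometry}
 \EE[Uv\cdot U\tilde v]=\langle v,\tilde v\rangle\qquad\forall\,v\in\cK,\ \tilde v\in(\RR^s)^m .
\end{equation}

{\it Step 2: the drift weights.} Put $U_0\Psi(\sigma)=\varphi_1([\sigma]_0)$ for $\sigma\in\cA_{N-2}$, which is well defined for the same reason. For $u$ orthogonal to $\cV_{N-2}$, put $U_0u=Uv_u$, where $v_u\in\cK$ is determined by
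\[
 \langle v_u,v\rangle=\langle u,Zv\rangle\qquad\forall\,v\in\cK .
\]
We have $\EE U_0u=\langle u,\Psi(1)\rangle$ for all $u$. On $\cV_{N-2}$ this follows from (i), and on the complement both sides vanish. Thus $\EE z_i^0=\mu_i$, and (\ref{means}) holds.

For $u$ in the complement, (\ref{cross}) follows from (\ref{isometry}). Let $u=\Psi(\sigma)$ and $v=(\Psi(\omega_r))_r$ with $\sigma,\omega_r\in\cA_{N-2}$. By (\ref{ito}), the two sides of (\ref{cross}) are $\sum_r\nu(\sigma[\omega_r]_r)$ and $\sum_r\mu(\sigma[\omega_r]_r)$. They agree by (i). The weights are linear combinations of iterated It\^o integrals, so Assumption \ref{as:method} holds. Theorem \ref{th:sufficient} now gives (\ref{decay}).

{\it Step 3: strong order.} By construction, $\Phi(\tau)=\varphi_1(\tau)$ for trees of degree at most $N$. For a tree $[\omega]_r$ of degree $N+1$, both expectations are zero. For a tree $[\omega]_0$ of degree $N+1$, they are $\mu(\omega)$ and $\nu(\omega)$, which agree by (i).

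{\it Step 4: weak order.} Consider a forest of degree at most $2N-1$. By Step 3, we may assume that it has the form $\tau\sigma$ with a tree $\tau$ of degree at least $N+1$. Then $j:=\deg\sigma\le N-2\le2$, so $\sigma$ is one of $1$, $w_r$, $w_0$, $[w_r]_{r'}$ and $w_rw_{r'}$. In each case It\^o's product rule gives a constant $c_0$ and $\omega_r\in\cA_{j-1}$, where $\cA_{-1}=\{0\}$, such that
\[
 \Phi(\sigma)=\varphi_1(\sigma)=c_0+\sum_r\varphi_1([\omega_r]_r)=c_0+Uv,\qquad v=(\Psi(\omega_r))_r\in\cK .
\]
By (\ref{isometry}) and (\ref{cross}),
\[
 \EE\Phi(\tau\sigma)=
 \begin{cases}
 \mu(\omega\omega_r)&\text{if }\tau=[\omega]_r,\\
 \mu\big(c_0\,\omega+\sum_r\omega[\omega_r]_r\big)&\text{if }\tau=[\omega]_0 .
 \end{cases}
\]
By (\ref{ito}), $\EE\varphi_1(\tau\sigma)$ is given by the same formulas with $\nu$ in place of $\mu$. The polynomials involved have degree at most $\deg\tau+j-2\le2N-3$, so (i) completes the proof.
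\end{proof}

\section{A scheme with the stepsize bound of the Euler-Maruyama method}\label{sec:scheme}

Theorem \ref{th:sharp} gives no useful value of $c$ or $s$. At strong order $1$ and weak order $2$ we can give both. The usual scheme of strong order $1$ does not serve, as the next remark shows.

\begin{remark}
The Milstein scheme is not Lyapunov-preserving at any ratio, even for linear systems. For $0<\varepsilon<1$, consider
\[
 \dd x_1=-\varepsilon x_1\,\dd t+2^{-1/2}x_2\,\dd B_1,\qquad
 \dd x_2=-x_2\,\dd t+\sqrt{2\varepsilon(1-\varepsilon)}\,x_1\,\dd B_1 .
\]
With $V(x)=|x|^2$ we have $\LL V+V(f)=-\varepsilon^2x_1^2-x_2^2/2$, so Assumption \ref{as:sde} holds with $\oDt=1$. A Milstein step from $(1,0)$ gives $\EE V(X_1)=1+\varepsilon(\Dt)^2/2+O(\varepsilon^2)$. For any fixed $\Dt>0$, this exceeds $1$ when $\varepsilon$ is small.
\end{remark}

Let $\zeta$ range over the $2m$ vectors $\pm\sqrt m\,e_r$, where $e_r$ are the coordinate vectors of $\RR^m$. Let $\Av[\,\cdot\,]$ denote the average over $\zeta$, and put $I_{r'r}=\int_0^1W_{r'}\,\dd W_r$. Consider the explicit method
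\begin{subequations}\label{scheme}
\begin{align}
 Y_\zeta&=X_k+\Dt f(X_k)+\sqrt{\Dt}\sum_r\zeta_rg_r(X_k),\\
 X_{k+1}&=X_k+\frac{\Dt}2\Big(f(X_k)+\Av[f(Y_\zeta)]+\sum_rW_r(1)\,\Av[\zeta_rf(Y_\zeta)]\Big)\nonumber\\
 &\quad+\frac{\sqrt{\Dt}}2\sum_rW_r(1)\Big(g_r(X_k)+\Av[g_r(Y_\zeta)]\Big)
 +\sqrt{\Dt}\sum_{r,r'}I_{r'r}\,\Av[\zeta_{r'}g_r(Y_\zeta)].
\end{align}
\end{subequations}
For $m=1$, this is Platen's explicit weak second order scheme \cite[Section 15.1]{kloeden1992} with one change. The drift at his random supporting value is replaced by its linear interpolant from the two deterministic supporting values.

\begin{theorem}\label{th:scheme}
Method (\ref{scheme}) has strong order $1$ and weak order $2$. Under Assumption \ref{as:sde},
\[
 \EE\big[V(X_{k+1})\,\big|\,X_k\big]\le\frac{1+(1-\bal\Dt)^2}{2}\,V(X_k)\qquad\forall\,\Dt\in(0,\oDt\,].
\]
It is not Lyapunov-preserving at any ratio $c>1$.
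\end{theorem}

\begin{proof}
{\it Stability.} We adapt the convex decomposition of Heun's method in \cite{shu1988}. Let $X_k=x$ and $T_\zeta=Y_\zeta+\Dt f(Y_\zeta)$. Then
\[
 X_{k+1}=\frac{x+\Av[T_\zeta]}2+\sum_rW_r(1)\frac{\Av[\zeta_rT_\zeta]+\sqrt{\Dt}\,\Av[g_r(Y_\zeta)]}2+\sqrt{\Dt}\sum_{r,r'}I_{r'r}\Av[\zeta_{r'}g_r(Y_\zeta)].
\]
The random variables $1$, $W_r(1)$ and $\sqrt2I_{r'r}$ are orthonormal. So are the functions $1,\zeta_1,\dots,\zeta_m$ with respect to $\Av$. Convexity of $V$, followed by Bessel's inequality, gives
\[
 \EE V(X_{k+1})\le\frac12V(x)+\frac12\Av\Big[V(T_\zeta)+\Dt\sum_rV(g_r(Y_\zeta))\Big].
\]
For $\Dt\le\oDt$, inequality (\ref{cps}) implies
\[
 V(y+\Dt f(y))+\Dt\sum_rV(g_r(y))\le(1-\bal\Dt)V(y)\qquad\forall\,y\in\RR^n .
\]
Apply this first at $y=Y_\zeta$ and then at $y=x$, where its left side equals $\Av[V(Y_\zeta)]$. The stated estimate follows.

If $c>1$, take $n=1$, $g_r=0$ and $f(x)=-\lambda x$ with $2/c<\lambda\oDt<2$. Assumption \ref{as:sde} holds, but a step of size $c\,\oDt$ multiplies $x$ by $1-\lambda\Dt+(\lambda\Dt)^2/2>1$.

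{\it Order.} All trees vanish at the stage $X_k$. At stage $\zeta$ we have $\Psi_\zeta(w_0)=1$ and $\Psi_\zeta(w_r)=\zeta_r$, and all other trees vanish. Hence $\Phi(w_0)=1$, $\Phi(w_r)=W_r(1)$ and, for nonempty forests $\omega$,
\begin{align*}
 \Phi([\omega]_0)&=\tfrac12\Av[\Psi_\zeta(\omega)]+\tfrac12\sum_rW_r(1)\Av[\zeta_r\Psi_\zeta(\omega)],\\
 \Phi([\omega]_r)&=\tfrac12W_r(1)\Av[\Psi_\zeta(\omega)]+\sum_{r'}I_{r'r}\Av[\zeta_{r'}\Psi_\zeta(\omega)].
\end{align*}
Thus $\Phi=\varphi_1$ on trees of degree at most $2$. Changing the signs of $W_1,\dots,W_m$ multiplies both $\Phi(\omega)$ and $\varphi_1(\omega)$ by $(-1)^{\deg\omega}$. So both have mean zero on forests of odd degree. This proves strong order $1$.

For weak order $2$, it remains to check forests of degree $4$ that contain a tree of degree at least $3$. A single tree $[\omega]_r$ has mean zero on both sides. The forests $[\omega]_0$ and $w_{r'}[\omega]_r$ with $\deg\omega=2$ require $\frac12\Av[\Psi_\zeta(\omega)]=\nu(\omega)$. This holds for $\omega=w_0$, $w_rw_{r'}$ and $[w_r]_{r'}$, with the values $1/2$, $\delta_{rr'}/2$ and $0$. Finally, $w_{r'}[w_r]_0$ has mean $\delta_{rr'}/2$ on both sides.
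\end{proof}

In particular, consider the linear system $\dd x=Fx\,\dd t+\sum_rG_rx\,\dd B_r$. Every positive definite solution $P$ of the matrix inequality of \cite[Theorem 6]{huang},
\[
 F^TP+PF+\sum_rG_r^TPG_r+\oDt\,F^TPF<0,
\]
also certifies the mean-square exponential stability of (\ref{scheme}) for all $\Dt\in(0,\oDt\,]$. No commutativity of the matrices is needed.

\section{On the scope of the barriers}\label{sec:conclusion}

Among stochastic Runge-Kutta methods that are explicit in the diffusion, inheritance of the Lyapunov functions in (\ref{cps}) is possible exactly up to strong order $3/2$ and weak order $2$ for several noises, and up to strong order $2$ and weak order $3$ for one noise. Implicitness in the drift does not raise these orders.

Theorem \ref{th:barrier} does not cover methods that are implicit in the diffusion, evaluate derivatives of the coefficients, or use the matrix $P$. It also leaves open whether a method of higher order could be mean-square stable under Assumption \ref{as:sde} at a fixed ratio while $\EE V$ increases on some steps. The least number of stages and the best ratio per stage in Theorem \ref{th:sharp} remain to be determined.

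\section*{Appendix A. Proof of Lemma \ref{lem:stages}}

The use of the cone of point evaluations below goes back to Tchakaloff's theorem on positive cubature \cite{tchakaloff1957}, see also \cite{lyons2004} for Wiener space. Here the nodes must be stages of an explicit method, and the first moments that are not matched must be too large in the sense of (ii).

\begin{proof}
When $N=3$, call every tree \emph{reduced}. When $N=4$, call a tree reduced if it has no leaf of colour $0$, so that $w_0$ is not reduced. Let $\cA^*$ be the algebra generated by the reduced trees, and put $\cA_j^*=\cA^*\cap\cA_j$.

Define an algebra homomorphism $\pi:\cA\to\cA^*$ as follows. For $N=3$ it is the identity. For $N=4$, put $\pi w_0=w_1^2-2[w_1]_1$ and $\pi[\omega]_l=[\pi\omega]_l$ for every other tree. It preserves degrees, and $\varphi_t\circ\pi=\varphi_t$ by It\^o's formula.

Call a deterministic strictly lower triangular tableau $(Z^l)$ \emph{admissible} if $\Psi_i(w_0)=\Psi_i(\pi w_0)$ at every stage. By induction over trees, an admissible tableau satisfies $\Psi_i\circ\pi=\Psi_i$. For such a tableau, it suffices to prove (i) and (ii) on $\cA^*$.

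Let $E_j$ be the Euclidean space whose coordinates are the reduced trees of degree at most $j$. Elements of $\cA_j^*$ are polynomial functions on $E_j$, and each stage determines a point of $E_j$.

{\it Step 1: placing stages at prescribed points.} Suppose that the functionals $\Psi_i$ of an admissible tableau span the dual of $\cA_j^*$. Append a stage that uses only these stages. By choosing its row of $Z^l$, we can make $\omega\mapsto\Psi_{\rm new}([\omega]_l)$ any linear functional on $\cA_j^*$. Each reduced tree of degree at most $j+1$ is $[\omega]_l$ for a unique colour $l$ and a unique forest $\omega\in\cA_j^*$. The new stage can therefore be placed at any point of $E_{j+1}$.

This is compatible with admissibility. When $N=4$, the value of $w_0$ has not been prescribed, while that of $\pi w_0$ is fixed by the new row of $Z^1$. We choose that row first and the row of $Z^0$ afterwards.

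Evaluations at finitely many points of $E_{j+1}$ span the dual of $\cA_{j+1}^*$. Starting from a single stage for $j=0$, induction gives an admissible tableau with the spanning property for every $j$.

Put $d=2N-3$ and fix such a tableau for $j=d-1$. We call its stages the starting stages. Further stages can now be placed anywhere in $E_d$.

{\it Step 2: an interior point.} Let $\mathcal C$ be the convex cone in the dual of $\cA_d^*$ consisting of the finite nonnegative combinations of evaluations at points of $E_d$. We claim that $\nu$ lies in its interior. Otherwise, separation gives a nonzero $\omega\in\cA_d^*$ with $\omega\ge0$ on $E_d$ and $\nu(\omega)\le0$.

Since $2(N-1)>d$, this polynomial is affine in each variable $\tau$ with $\deg\tau\ge N-1$. Being nonnegative, it does not depend on those variables. So it is a polynomial in $w_1,\dots,w_m$ when $N=3$, and in $w_1,[w_1]_1$ when $N=4$. Let $t$ be uniform on $[0,1]$ and independent of $W$. The vectors $(W_1(t),\dots,W_m(t))$ and $(W_1(t),(W_1(t)^2-t)/2)$ have densities. Hence $\nu(\omega)>0$, a contradiction.

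{\it Step 3: a small mass far away.} Let $\gamma$ be the sum of the unit masses at the starting stages, regarded as points of $E_d$. Since $N-1\le d-1$, the form $\gamma(\omega^2)$ is positive definite on $\cA_{N-1}^*$. Let $\gamma_R$ be the image of $\gamma$ under the dilation $x_\tau\mapsto R^{\deg\tau}x_\tau$, and put
\[
 \beta_R=R^{-d-1/2}(\gamma+\gamma_R).
\]
As a functional on $\cA_d^*$, $\beta_R$ tends to zero as $R\to\infty$. By Step 2, for large $R$ there is a finitely supported nonnegative measure $\kappa_R$ with $\kappa_R+\beta_R=\nu$ on $\cA_d^*$.

Give each starting stage the weight $R^{-d-1/2}$. Append one stage at each atom of $\kappa_R+R^{-d-1/2}\gamma_R$, with the mass of that atom as its weight. All weights are positive, and (i) holds.

Let $\omega\in\cA_{N-1}^*$, and let $\omega'$ be its homogeneous part of degree $N-1$. Then $\omega^2-\omega'^2\in\cA_d^*$, and $\omega'^2$ is homogeneous of degree $d+1$. Therefore
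\[
 D(\omega^2)=D(\omega'^2)\ge R^{1/2}\gamma(\omega'^2)-\nu(\omega'^2).
\]
For large $R$, the right-hand side is a positive definite form in $\omega'$. Thus $D(\omega^2)\ge0$, with equality only when $\omega\in\cA_{N-2}^*$. This proves (ii).
\end{proof}

\end{document}
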